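\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kmin}{\mathcal{K}_{\mathrm{min}}}
\newcommand{\Zmin}{Z_{\mathrm{min}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\init}{\theta_{\mathrm{init}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On Entry Times in Imbalanced Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer trained on imbalanced data may serve the majority for a long time
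before it responds to a minority. Lezane, Bachoc, Bolte and Loubes measured
this delay by the entry time into a minority aware zone, and bounded it for
steepest descent in any norm, with or without normalization. We give a short,
self-contained proof of their bounds. A small bump function, used as a minority
loss, shows that the total loss is steep outside the zone. One change of
variables then yields all four bounds, two of them with better constants. The
proof needs neither the minimax theorem nor an equation for the zone. We also
recover that equation in a few lines, for general multivalued optimizers.
\end{abstract}

\section{Introduction}

Rare groups contribute little to a training loss, and the learner often does not
know which samples belong to them. \citet{bachoc2025} described how gradient
descent favors the majority in such problems. \citet{lezane2026} extended this
analysis to other optimizers and to a minority known only through an amplitude
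$\psi$. They introduced the minority aware zone, found its equation (their
Theorem~3.4), and bounded the time a trajectory takes to reach it (their
Theorems~4.1 and~4.2). The bounds have order $\psi^{-1}$ for normalized steepest
descent and $\psi^{-2}$ without normalization. They are the main result behind
that paper's comparison of optimizers, and our purpose is to prove them more
simply.

\paragraph{The existing proof.}
The only proof we know is the original one. It first determines the gradients of
all admissible minority losses at a point, using quadratic functions built from
Householder reflections. The minimax theorem then gives the equation of the
zone, which is specialized to each of the two dynamics. Finally, four
differential inequalities are integrated, one per bound. The last depends on an
interpolation exponent, which is optimized afterwards.

\paragraph{A local test and one integral.}
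An upper bound on the entry time only requires testing one direction for the
minority gradient at each point. We take the direction of the shortest
admissible update, and realize it by a bump with small support. This gives a
lower bound on the slope of the loss outside the zone. Using the loss itself as
the variable of integration then treats both dynamics together, with or without
a growth assumption.

\paragraph{Main results.}
Theorem~\ref{thm:entry} is a single inequality that contains Theorems~4.1
and~4.2 of \citet{lezane2026}, under the same hypotheses, for every norm and
every trajectory. In particular, it replaces their factor $e\log C$ by
$1+\log C$, where $C$ is the rescaled initial loss gap. Its proof depends only
on Lemmas~\ref{lem:bump} and~\ref{lem:slope}. For completeness,
Theorem~\ref{thm:zone} recovers their zone equation. All proofs are in
Appendix~\ref{app:proofs}.

\paragraph{Related literature.}
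The model and the statements being reproved are due to \citet{lezane2026}. We
also keep their continuity argument for excluding critical points and their use
of Jensen's inequality. Our other tools are classical. Integrating a reciprocal
slope bound over the values of the loss is the desingularization argument of
{\L}ojasiewicz and \citet{kurdyka1998}; see \citet{bolte2010}, and
\citet{cortes2006,romero2020} for related finite-time estimates on normalized
flows. The shortest vector of a convex set is the usual common descent direction
in multiobjective optimization \citep{fliege2000,attouch2015}. Rescaling a bump
is a standard device of analysis, as is the smoothing of a norm used for
Theorem~\ref{thm:zone}; see \citet{nesterov2005} for smoothing in saddle-point
problems.

\section{The model of imbalance}

We use the setting of \citet{lezane2026}, writing $|\cdot|$ for the Euclidean
norm on $\R^d$.

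\begin{assumption}[Loss]\label{ass:loss}
The loss $L:\R^d\to\R$ is of class $C^2$ and has a finite infimum $L_\star$.
\end{assumption}

The loss is the sum of an unknown minority part $L_0$ and a majority part
$L-L_0$. Given $\psi,D>0$, the admissible minority losses form the class
\[
\Kmin:=\{L_0\in C^2(\R^d):\ |\nabla L_0(x)|\le\rho(x)\text{ for all }x\},
\qquad \rho(x):=\psi(|x|+D).
\]

\section{Descent dynamics and the minority aware zone}\label{sec:zone}

\subsection{Descent methods}

An optimizer is a set-valued map $V_L:\R^d\rightrightarrows\R^d$. A
\emph{trajectory} is a locally absolutely continuous curve
$\theta:[0,\infty)\to\R^d$ with $\theta(0)=\init$ and
$\dot\theta(t)\in-V_L(\theta(t))$ for almost every $t$.

\begin{assumption}[Dynamics]\label{ass:dyn}
The map $V_L$ is locally bounded, its graph is closed, and its values are
nonempty, compact and convex.
\end{assumption}

Assumptions~\ref{ass:loss} and~\ref{ass:dyn} hold throughout.

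\paragraph{Steepest descent in a norm.}
Fix a norm $\|\cdot\|$ on $\R^d$ and put
\[
a(x):=\max_{\|v\|\le1}\ip{v}{\nabla L(x)},\qquad
N(x):=\argmax_{\|v\|\le1}\ip{v}{\nabla L(x)},\qquad
m(x):=\min_{v\in N(x)}|v|.
\]
The slope $a$ is the dual norm of $\nabla L$, so it is continuous. The map $N$
has a closed graph and convex values in a fixed compact set. Hence $m$ is
bounded and lower semicontinuous, and can be integrated along trajectories. If
$a(x)>0$, every $v\in N(x)$ has $\|v\|=1$, and therefore
\begin{equation}\label{eq:c}
m(x)\ge c:=\min_{\|v\|=1}|v|>0 .
\end{equation}
The \emph{normalized norm-gradient} is $V^{(1)}:=N$ and the
\emph{norm-gradient} is $V^{(2)}:=aN$. By definition,
\begin{equation}\label{eq:rate}
\ip{v}{\nabla L(x)}=a(x)^k\qquad\text{for }v\in V^{(k)}(x),\quad k=1,2.
\end{equation}

\subsection{Testing the minority aware zone}

\begin{definition}[Minority aware zone]
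A point $x$ belongs to $\Zmin$ if there is $L_0\in\Kmin$ such that
\[
\max_{v\in V_L(x)}\ip{v}{\nabla L(x)-\nabla L_0(x)}<0 .
\]
\end{definition}

At such a point, every update $-v$ increases the majority loss $L-L_0$ to first
order. The next two lemmas are all that we need to bound entry times.

\begin{lemma}[Local minorities]\label{lem:bump}
If $|\xi|<\rho(x)$, some $L_0\in\Kmin$ satisfies $\nabla L_0(x)=\xi$.
\end{lemma}

\begin{lemma}[Slope outside the zone]\label{lem:slope}
Suppose that $a(x)>0$ and that $V_L(x)$ is a positive multiple of $N(x)$. If
$x\notin\Zmin$, then $a(x)\ge\rho(x)\,m(x)$.
\end{lemma}

\subsection{The equation of the zone}

The following result is not used in the proof of Theorem~\ref{thm:entry}. Set
\[
\Q(x):=\inf_{L_0\in\Kmin}\ \max_{v\in V_L(x)}\ip{v}{\nabla L(x)-\nabla L_0(x)},
\]
so that $\Zmin=\{\Q<0\}$ by definition.

\begin{theorem}[Zone equation; Theorem 3.4 of \citealp{lezane2026}]\label{thm:zone}
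For every optimizer $V_L$ and every $x\in\R^d$,
\[
\Q(x)=\max_{v\in V_L(x)}\bigl(\ip{v}{\nabla L(x)}-\rho(x)|v|\bigr).
\]
In particular, $x\in\Zmin$ exactly when this maximum is negative.
\end{theorem}

\section{Entry times}\label{sec:entry}

\begin{definition}[Entry time]
The entry time of a trajectory $\theta$ is
$T:=\inf\{t\ge0:\theta(t)\in\Zmin\}\in[0,\infty]$. When $0<T<\infty$, we write
$\bar M:=\frac1T\int_0^T m(\theta(t))\,dt$.
\end{definition}

Some of the bounds use an additional hypothesis.

\begin{assumption}[Quadratic growth]\label{ass:growth}
For some $\lambda>0$ and all $x\in\R^d$, $L(x)-L_\star\le\lambda(|x|+D)^2$.
\end{assumption}

For $s\ge0$, let $r(s):=\max\{D,\sqrt{s/\lambda}\}$ when
Assumption~\ref{ass:growth} is made, and $r(s):=D$ otherwise. In both cases,
\begin{equation}\label{eq:r}
\rho(x)\ge\psi\,r\bigl(L(x)-L_\star\bigr)\qquad\text{for all }x\in\R^d.
\end{equation}
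Write $\Delta:=L(\init)-L_\star$ for the initial loss gap.

\begin{theorem}[Entry time for both dynamics]\label{thm:entry}
Let $k\in\{1,2\}$, and let $\theta$ be a trajectory of $V_L=V^{(k)}$ with
$\nabla L(\init)\ne0$. Then $T$ is finite, and either $T=0$ or
\[
T\le\frac{I_k}{(\psi\bar M)^k},\qquad\text{where}\quad
I_k:=\int_0^{\Delta}\frac{ds}{r(s)^k}.
\]
\end{theorem}

\begin{corollary}[Theorems 4.1 and 4.2 of \citealp{lezane2026}]\label{cor:entry}
In the setting of Theorem~\ref{thm:entry}, if $T>0$, then
\[
T\le\frac{\Delta}{\psi D\bar M}\quad(k=1),
\qquad\qquad
T\le\frac{\Delta}{\psi^2D^2\bar M^2}\quad(k=2).
\]
Under Assumption~\ref{ass:growth}, with $C:=\Delta/(\lambda D^2)$, one also has
\[
T\le\frac{2\sqrt{\lambda\Delta}}{\psi\bar M}\quad(k=1),
\qquad\qquad
T\le\frac{\lambda}{\psi^2\bar M^2}
\begin{cases}C&\text{if }C\le e,\\ e\log C&\text{if }C>e\end{cases}
\quad(k=2).
\]
\end{corollary}

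\begin{remark}[Better constants]
Under Assumption~\ref{ass:growth}, if $C\ge1$, splitting the integral at
$s=\lambda D^2$ gives
\begin{equation}\label{eq:exact}
I_1=2\sqrt{\lambda\Delta}-\lambda D,\qquad I_2=\lambda(1+\log C).
\end{equation}
So Theorem~\ref{thm:entry} strictly improves the last two bounds whenever $C>1$.
\end{remark}

Table~\ref{tab:times} gives the bounds for the five optimizers compared by
\citet{lezane2026}. The details are in Appendix~\ref{app:applications}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Dynamics}&\textbf{$m$ at noncritical points}&\textbf{Upper bound on $T$}\\
\midrule
Gradient descent&$1$&$I_2/\psi^2$\\
Clipping at level $\tau$&$1$&$I_1/(\psi\min\{\tau,\psi D\})$\\
Sign descent&$\sqrt{\#\operatorname{supp}\nabla L}$&$I_1/(\psi\bar M)$\\
Spectral descent&$\sqrt{\operatorname{rank}\nabla L}$&$I_1/(\psi\bar M)$\\
Newton descent&not used&$\max\{0,\log(|\nabla L(\init)|/(\psi D))\}$\\
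\bottomrule
\end{tabular}
\caption{Entry times from a noncritical initial point. For Newton descent, $L$
is strongly convex.}
\label{tab:times}
\end{table}

\appendix

\section{Comments}

--- The proofs for Section~\ref{sec:zone} use only that $\rho$ is positive and
continuous. Those results therefore hold for any such envelope. The formula
$\rho(x)=\psi(|x|+D)$ enters Theorem~\ref{thm:entry} only through~\eqref{eq:r}.

\smallskip\noindent
--- Our test losses are smooth, nonnegative and compactly supported. All the
results remain true if $\Kmin$ is restricted to such functions. Their Hessians
may be large, as $\Kmin$ allows. The quadratic test losses of
\citet{lezane2026} have a different advantage: their Hessians have norm at most
$\psi$.

\smallskip\noindent
--- \citet{lezane2026} also construct examples giving lower bounds on entry
times. Those are separate results, and we do not revisit them.

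\section{Proofs of Sections~\ref{sec:zone} and~\ref{sec:entry}}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:zone}}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Take any nonzero, nonnegative $f\in C_c^\infty(\R^d)$. Then $|\nabla f|$ attains
a positive maximum. After a translation, an orthogonal change of variables and
multiplication by a nonnegative constant, we have $\nabla f(0)=\xi$ and
$|\nabla f|\le|\xi|$ everywhere. The function
\[
L_0(z):=\varepsilon f\bigl((z-x)/\varepsilon\bigr)
\]
satisfies $\nabla L_0(x)=\xi$ and $|\nabla L_0|\le|\xi|$. For small
$\varepsilon>0$, its support lies in $\{\rho>|\xi|\}$, which is an open set
containing $x$. Hence $L_0\in\Kmin$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $p$ be the point of $N(x)$ nearest to $0$, so that $|p|=m(x)>0$, and put
$u:=p/|p|$. As $N(x)$ is convex, every $v\in N(x)$ satisfies $\ip{v-p}{p}\ge0$,
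that is, $\ip{v}{u}\ge m(x)$. For $0<s<\rho(x)$, Lemma~\ref{lem:bump} gives an
admissible minority loss with gradient $su$ at $x$. Since $x\notin\Zmin$, some
$v\in N(x)$ satisfies
\[
0\le\ip{v}{\nabla L(x)-su}\le a(x)-s\,m(x).
\]
Let $s$ increase to $\rho(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zone}]
Write $g=\nabla L(x)$, $\rho=\rho(x)$, $V=V_L(x)$, and let $q$ be the maximum in
the statement. The Cauchy--Schwarz inequality gives $\Q(x)\ge q$.

For $\varepsilon>0$, let $w$ maximize
$\ip{v}{g}-\rho\sqrt{|v|^2+\varepsilon^2}$ over $v\in V$. Put
$h:=\sqrt{|w|^2+\varepsilon^2}$ and $\xi:=\rho w/h$. First-order optimality on
the convex set $V$ reads $\ip{v-w}{g-\xi}\le0$ for all $v\in V$. Since
$|\xi|<\rho$, Lemma~\ref{lem:bump} gives
\[
\Q(x)\le\max_{v\in V}\ip{v}{g-\xi}
=\ip{w}{g}-\rho\,\frac{|w|^2}{h}\le q+\rho\varepsilon ,
\]
where we used $|w|^2/h=h-\varepsilon^2/h\ge|w|-\varepsilon$. Let
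$\varepsilon\to0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:entry}}

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
Assume $T>0$ and set $G(t):=L(\theta(t))-L_\star\ge0$. For $t<T$,
Lemma~\ref{lem:slope} and~\eqref{eq:c} show that $a(\theta(t))$ is either zero
or at least $\psi Dc$. It is continuous and positive at $t=0$, so it stays
positive on $[0,T)$. By~\eqref{eq:rate}, Lemma~\ref{lem:slope}
and~\eqref{eq:r},
\[
-G'=a(\theta)^k\ge\bigl(\psi\,m(\theta)\,r(G)\bigr)^k
\qquad\text{almost everywhere on }[0,T).
\]
Divide by $r(G)^k$ and substitute $s=G$, which is valid because $r^{-k}$ is
continuous and $G$ is locally absolutely continuous. For every $t<T$,
\begin{equation}\label{eq:main}
\psi^k\int_0^t m(\theta)^k
\ \le\ \int_0^t\frac{-G'}{r(G)^k}
\ =\ \int_{G(t)}^{\Delta}\frac{ds}{r(s)^k}
\ \le\ I_k .
\end{equation}
The left side is at least $(\psi c)^kt$, so $T$ is finite. Let $t$ increase to
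$T$ and apply Jensen's inequality, $T\bar M^k\le\int_0^Tm(\theta)^k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entry}]
From $r\ge D$ we get $I_k\le\Delta/D^k$. This proves the first two bounds, and
also the case $C\le e$ of the last one, because $\Delta/D^2=\lambda C$. From
$r(s)\ge\sqrt{s/\lambda}$ we get $I_1\le2\sqrt{\lambda\Delta}$. If $C>e$,
then~\eqref{eq:exact} gives $I_2=\lambda(1+\log C)\le e\lambda\log C$.
\end{proof}

\subsection{The five optimizers}\label{app:applications}

\paragraph{Gradient descent.}
This is $V^{(2)}$ for the Euclidean norm. At noncritical points,
$N=\{\nabla L/|\nabla L|\}$ and $m=1$.

\paragraph{Gradient clipping.}
Here $V_L=\min\{\tau,a\}N$ for the Euclidean norm, with $\tau>0$.
Lemma~\ref{lem:slope} applies, and the continuity argument above gives
$a(\theta)\ge\psi r(G)\ge\psi D$ on $[0,T)$. Thus
\[
-G'=\min\{\tau,a(\theta)\}\,a(\theta)\ge\min\{\tau,\psi D\}\,\psi\,r(G).
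\]
The substitution in~\eqref{eq:main} yields $\psi\min\{\tau,\psi D\}\,T\le I_1$.

\paragraph{Sign descent.}
This is $V^{(1)}$ for $\|\cdot\|_\infty$. A vector of $N$ has coordinate
$\operatorname{sign}(\partial_iL)$ wherever $\partial_iL\ne0$, and its other
coordinates are free in $[-1,1]$. Setting them to zero gives
$m^2=\#\operatorname{supp}\nabla L$.

\paragraph{Spectral descent.}
This is $V^{(1)}$ for the operator norm on matrices, and $|\cdot|$ is the
Frobenius norm. Let $\nabla L=\sum_{i=1}^n\sigma_iu_iw_i^\top$ be a singular
value decomposition with all $\sigma_i>0$. A matrix $Z$ in the unit ball
satisfies
\[
\ip{Z}{\nabla L}=\sum_i\sigma_i\,u_i^\top Zw_i\le\sum_i\sigma_i ,
\]
with equality exactly when $\ip{Z}{u_iw_i^\top}=1$ for every $i$. Equality holds
for $Z_0=\sum_iu_iw_i^\top$. The matrices $u_iw_i^\top$ are orthonormal, so
Bessel's inequality gives $|Z|^2\ge n=|Z_0|^2$ for all $Z\in N$. Hence
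$m^2=\operatorname{rank}\nabla L$.

\paragraph{Newton descent.}
Here $V_L=\{(\nabla^2L)^{-1}\nabla L\}$, and we follow the argument of
\citet{lezane2026}. The chain rule gives
$\nabla L(\theta(t))=e^{-t}\nabla L(\init)$, so the update never vanishes. Once
$e^{-t}|\nabla L(\init)|<\psi D$, the maximum in Theorem~\ref{thm:zone} is
negative by the Cauchy--Schwarz inequality, and $\theta(t)\in\Zmin$.

\end{document}
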